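\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}

\title{A Shorter Bridge between Bilevel Programs and Nash Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a direct proof of the theorem of Lampariello and Sagratella on when an equilibrium of their Generalized Nash Equilibrium Problem (GNEP) solves an optimistic bilevel program. Each of its two assertions is reduced to one chain of inequalities. The original proof is already short, and ours streamlines it rather than replacing its idea. The second chain also gives the local version of the theorem, and shows that the hypothesis can be weakened to a bound on the value function. This bound is the weakest possible if the upper level objective is arbitrary.
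\end{abstract}

\section{Introduction}

The purpose of this note is to shorten the passage from Nash equilibria to bilevel solutions established by Lampariello and Sagratella \cite[Theorem 3.1]{LS17}. Throughout, result numbers and comparisons refer to the arXiv version of that paper.

In a bilevel program, a leader makes a decision knowing that a follower will respond optimally (see \cite{Dempe}). The Standard optimistic Bilevel programming Problem (SBP) reads
\begin{equation}\label{eq:sbp}
\begin{array}{cl}
\underset{x,y}{\mbox{minimize}} & F(x,y)\\
\mbox{s.t.} & x\in X,\quad y\in S(x),
\end{array}
\end{equation}
where $S(x)$ is the set of global minimizers of
\begin{equation}\label{eq:lower}
\begin{array}{cl}
\underset{w}{\mbox{minimize}} & f(x,w)\\
\mbox{s.t.} & w\in U,\quad g(x,w)\le 0.
\end{array}
\end{equation}
In a GNEP, by contrast, each player optimizes while the decisions of the others are held fixed (see \cite{FK}). The game studied here was introduced in \cite{LS15,LS17}. Related games, for stationary points and for approximate and pessimistic problems, appear in \cite{LS20,LSSS}.

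The ingredients we use are known. The description of SBP \eqref{eq:sbp} through the lower level value function is due to Outrata \cite{Outrata}; see also Ye and Zhu \cite{YZ}. Mitsos, Lemonidis and Barton \cite{MLB} bound this function from above by means of a fixed response that remains feasible. When the lower level feasible set does not depend on $x$, the theorem amounts to the stopping test of the exchange method: a minimizer of a relaxation is optimal as soon as it is feasible (see \cite{BF} and \cite[Section 1.2]{NWY}). For that case, the chain we use to prove feasibility is also recorded in \cite[Section 4.1]{Yu}. The closest work is the proof in \cite{LS17} itself, from which we take the comparison of a competing response with the equilibrium response.

Our results are as follows. Theorem \ref{th:main} is the theorem of \cite{LS17} at full strength, proved from the definitions alone, and Remark \ref{rm:compare} says what is saved. Corollary \ref{co:value} records the stronger conclusion delivered by the proof, and Proposition \ref{pr:sharp} shows that it is sharp. Theorem \ref{th:local} recovers the local result of \cite{LS17} without repeating the argument. Section \ref{sec:econ} presents a market in which the weaker hypothesis holds and the original one fails.

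\section{Preliminaries}

Let $X\subseteq\R^{n_1}$, $U\subseteq\R^{n_2}$, $F,f:\R^{n_1}\times\R^{n_2}\to\R$ and $g:\R^{n_1}\times\R^{n_2}\to\R^m$. In \cite{LS17} the sets are closed and the functions are continuous. We use only the continuity of $g$, and only in Subsection \ref{sec:local}. Put
\[
T\triangleq\{(x,y)\in X\times U:\ g(x,y)\le0\},\qquad
\varphi(x)\triangleq\inf\{f(x,w):\ w\in U,\ g(x,w)\le0\},
\]
where the value function $\varphi$ may be infinite. A minimizer is a feasible point whose value does not exceed the infimum, so the feasible set of SBP \eqref{eq:sbp} is
\[
W=\{(x,y)\in T:\ f(x,y)\le\varphi(x)\}.
\]
A global solution of SBP \eqref{eq:sbp} is a minimizer of $F$ over $W$.

\section{Ruling out better points: a direct proof}

The game of \cite{LS17} has a leader, who chooses $(x,y)$, and a follower, who chooses $w$:
\begin{equation}\label{eq:gnep}
\begin{array}{clccl}
\underset{x,y}{\mbox{minimize}} & F(x,y) & \hspace{50pt} & \underset{w}{\mbox{minimize}} & f(x,w)\\
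\mbox{s.t.} & (x,y)\in T & & \mbox{s.t.} & w\in U\\[3pt]
 & f(x,y)\le f(x,w) & & & g(x,w)\le0.
\end{array}
\end{equation}
Thus $(x^*,y^*,w^*)$ is an equilibrium exactly when $w^*\in S(x^*)$ and $(x^*,y^*)$ minimizes $F$ over
\[
V(w^*)\triangleq\{(x,y)\in T:\ f(x,y)\le f(x,w^*)\}.
\]

\subsection{Global solutions}

\begin{theorem}[Lampariello and Sagratella]\label{th:main}
For every equilibrium $(x^*,y^*,w^*)$ of GNEP \eqref{eq:gnep}:
\begin{enumerate}
\item[(i)] $(x^*,y^*)\in W$;
\item[(ii)] $(x^*,y^*)$ is a global solution of SBP \eqref{eq:sbp}, provided that $g(x,w^*)\le0$ whenever $(x,y)\in W$ and $F(x,y)\le F(x^*,y^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $(x^*,y^*)\in T$ and $f(x^*,y^*)\le f(x^*,w^*)=\varphi(x^*)$.

(ii) A pair $(x,y)\in W$ with $F(x,y)<F(x^*,y^*)$ lies in $T$ but, by the leader's optimality, not in $V(w^*)$, so
\begin{equation}\label{eq:key}
f(x,w^*)<f(x,y)\le\varphi(x).
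\end{equation}
As $w^*\in U$, this is incompatible with $g(x,w^*)\le0$; hence no such pair exists.
\end{proof}

\begin{remark}\label{rm:compare}
The proof in \cite{LS17} introduces a sublevel set $\mathcal L^*$ of $F$ and its complement, establishes the inclusion $W\cap\mathcal L^*\subseteq V(w^*)$, and checks optimality separately on the two parts of $W$. The proof above reads the comparison behind that inclusion in the contrapositive, at a single point. This removes the two auxiliary sets, the inclusion and the case distinction. The saving is modest, and we claim no new principle. We know of no shorter proof of the full statement, although we have not examined the full texts of \cite{LS15,LS20,LSSS}.
\end{remark}

The hypothesis in (ii) enters only after \eqref{eq:key}. Therefore \eqref{eq:key} holds at \emph{every} equilibrium, for every pair in $W$ that is strictly better for the leader. This gives the next result, whose last sentence recovers \cite[Corollary 3.6 and Theorem 3.8 (i)]{LS17}. Let $D$ be the set of $x\in X$ for which problem \eqref{eq:lower} is feasible.

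\begin{corollary}\label{co:value}
If $(x^*,y^*,w^*)$ is an equilibrium of GNEP \eqref{eq:gnep}, then $F(x^*,y^*)\le F(x,y)$ for every $(x,y)\in W$ such that
\begin{equation}\label{eq:value}
\varphi(x)\le f(x,w^*).
\end{equation}
In particular, $(x^*,y^*)$ is a global solution of SBP \eqref{eq:sbp} if either the feasible set or the solution set of \eqref{eq:lower} is the same for all $x\in D$.
\end{corollary}

\begin{proof}
Condition \eqref{eq:value} excludes \eqref{eq:key}. In both particular cases, since $x^*\in D$ and $w^*\in S(x^*)$, the point $w^*$ is feasible for \eqref{eq:lower} at every $x\in D$. Hence \eqref{eq:value} holds throughout $W$, which contains $(x^*,y^*)$ by Theorem \ref{th:main} (i).
\end{proof}

Condition \eqref{eq:value} follows from $g(x,w^*)\le0$, but it does not require $w^*$ to remain feasible. Without information on $F$, it cannot be weakened further.

\begin{proposition}\label{pr:sharp}
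Let $x^*\in X$ and $y^*,w^*\in S(x^*)$, and choose
\[
F(x,y)=f(x,w^*)-f(x,y).
\]
Then $(x^*,y^*,w^*)$ is an equilibrium of GNEP \eqref{eq:gnep}, and a pair $(x,y)\in W$ satisfies $F(x^*,y^*)\le F(x,y)$ if and only if \eqref{eq:value} holds.
\end{proposition}

\begin{proof}
Here $V(w^*)=\{(x,y)\in T: F(x,y)\ge0\}$, while $(x^*,y^*)\in T$ and $F(x^*,y^*)=0$. So the triple is an equilibrium. On $W$ we have $F(x,y)=f(x,w^*)-\varphi(x)$, which gives the equivalence.
\end{proof}

This objective is continuous, smooth or linear whenever $f$ is, so the sharpness persists within each of these classes.

\subsection{Strong local solutions}\label{sec:local}

Following \cite{LS17}, a pair $(x^*,y^*)\in W$ is a \emph{strong local solution} of SBP \eqref{eq:sbp} if it minimizes $F$ over $W\cap(N\times\R^{n_2})$ for some neighborhood $N$ of $x^*$. Inequality \eqref{eq:key} also yields \cite[Theorem 3.14]{LS17}.

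\begin{theorem}[Lampariello and Sagratella]\label{th:local}
Assume that $g$ is continuous and that $(x^*,y^*,w^*)$ is an equilibrium of GNEP \eqref{eq:gnep}. Suppose that each index $i$ with $g_i(x^*,w^*)=0$ admits a neighborhood $N_i$ of $x^*$ such that $g_i(x,w^*)\le0$ whenever $x\in N_i$, $(x,y)\in W$ and $F(x,y)\le F(x^*,y^*)$. Then $(x^*,y^*)$ is a strong local solution of SBP \eqref{eq:sbp}.
\end{theorem}

\begin{proof}
Feasibility is Theorem \ref{th:main} (i). Each remaining index has $g_i(x^*,w^*)<0$, so $g_i(\cdot,w^*)<0$ on a neighborhood $N_i$ of $x^*$. A pair $(x,y)\in W$ with $x\in\bigcap_{i=1}^mN_i$ and $F(x,y)<F(x^*,y^*)$ would thus satisfy $g(x,w^*)\le0$, contrary to \eqref{eq:key}.
\end{proof}

\section{An application in economics}\label{sec:econ}

Two firms share two plants, each of unit capacity, and each firm can sell at most one unit in total. The leader produces $x=(x_1,x_2)$ at the two plants. The follower produces $w=(w_1,w_2)$ and earns the same margin at both. The data are
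\[
X=U=\{q\in\R^2_+:\ q_1+q_2\le1\},\qquad g(x,w)=x+w-(1,1),\qquad f(x,w)=-w_1-w_2.
\]
For every $x\in X$ the response $(x_2,1-x_2)$ is feasible, so $\varphi=-1$ on $X$. At any equilibrium we therefore have $f(x,w^*)=\varphi(x^*)=\varphi(x)$ for all $x\in X$. By Corollary \ref{co:value}, every equilibrium gives a global solution of the bilevel model, whatever the leader's objective.

The hypothesis of Theorem \ref{th:main} (ii) need not hold in this market. For $F(x,y)=-x_1-x_2$, the points $x^*=(1,0)$ and $y^*=w^*=(0,1)$ form an equilibrium, since they are feasible and each firm sells a full unit. The pair $x=(0,1)$, $y=(1,0)$ belongs to $W$ and has the same value of $F$, yet $g_2(x,w^*)=1>0$. By changing plants, the leader makes the follower's plan infeasible without reducing the profit that the follower can attain, and only this profit matters in \eqref{eq:value}.

\end{document}
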